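# Optimal Heterogeneity for the Stability of Underdamped Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Oscillators Network is a recurrent model whose units are damped oscillators with different stiffnesses. We determine how much stability these differences can provide, for underdamped units and at every width. 1) For any coupling matrix, a frequency-domain test is sufficient for the echo state property under all bounded drives. It is also necessary, up to a factor that depends only on the ratio of the largest to the smallest damping. 2) Let the damping be common, and let the stiffnesses vary over $n$ resonance widths and by at most a factor of two. After diagonal scaling, the best stiffnesses replace the operator norm of the coupling by its largest column norm plus its operator norm divided by $\sqrt n$. This law holds for each matrix up to absolute constants, and it contains the Kadison–Singer theorem. 3) In the same setting, for constant drives and zero-diagonal couplings, heterogeneity raises the guaranteed coupling norm for local stability by a factor of order $\sqrt n/\log n$. At sufficiently weak damping, $k$ distinct stiffnesses raise it by a factor of order $\sqrt k$ for global stability. Both square roots are optimal.

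## 1 INTRODUCTION

Reservoir computing drives a fixed recurrent system with an input and trains only a readout. The system should forget its initial state, a requirement known as the echo state property (Jaeger, 2001).

Ceni et al. (2024) proposed the Random Oscillators Network (RON), a reservoir of heterogeneous oscillators coupled through their positions. They identified heterogeneity as a central feature of the model, and they sought necessary and sufficient conditions for its stability. Their estimates, however, involve only the norm of the coupling and the extreme values of stiffness and damping. Such estimates cannot tell whether two connected units resonate, and the resulting sufficient conditions proved too restrictive in their experiments.

This leaves two questions. Which couplings can a given family of oscillators tolerate? And how much more can it tolerate if its stiffnesses are chosen well? We answer both for underdamped oscillators, with no randomness assumed in the coupling and no dependence on the width. Our contributions are the following.

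- We prove that a scaled small-gain test gives the echo state margin under all bounded drives, up to a factor proportional to $\varepsilon_{\max}/\varepsilon_{\min}$ (Theorem 3.1). The new part is necessity, which we obtain by parametric resonance.
- For a common damping and stiffnesses within a factor of two, we find the best margin that heterogeneity can achieve for each coupling matrix, up to absolute constants (Theorem 3.2). Uniformly sampled stiffnesses lose at most the square root of a logarithm.
- In the same setting, for constant drives and zero-diagonal couplings, we prove square-root laws for local stability and, at weak damping, for global stability (Theorem 3.3). The first is sharp up to a logarithm and the second up to a constant.

## 2 FROM A SINGLE RESONANCE TO THE MARGIN OF A NETWORK

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Moduli of vectors and inequalities between vectors are componentwise. We write $\Pi_I$ for the coordinate projection on a set $I$, and $C$ for absolute constants that may change from line to line.

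### 2.1 Random Oscillators Network

The RON with $N$ units, coupling $W\in\mathbb R^{N\times N}$, stiffnesses $\gamma$, dampings $\varepsilon$ and step $\tau$ is

$$
y_{t+1}=y_t+\tau z_{t+1},\qquad 
z_{t+1}=z_t+\tau\big(\tanh(Wy_t+v_t)-\gamma\odot y_t-\varepsilon\odot z_t\big). \tag{1}
$$

We call $v_t=Vu_{t+1}+b$ the *drive*. Here $u$ is the input, $V$ the input matrix and $b$ the bias. We assume that the units are underdamped and that the step resolves their oscillations:

$$
0<\varepsilon_{\min},\qquad \varepsilon_{\max}\le\sqrt{\gamma_{\min}},\qquad \tau\sqrt{\gamma_{\max}}\le 1/2. \tag{U}
$$

**Definition 2.1.** The RON has the *echo state property for all drives* (ESP) if every bounded sequence $(v_t)_{t\le0}$ in $\mathbb R^N$ admits at most one bounded left-infinite solution of (1). Its *margin* is

$$
s^*(W)=\sup\{s\ge0:\ \text{the RON with coupling } sW \text{ has the ESP}\}.
$$

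The ESP is what a stability condition must guarantee if it involves neither $V$, $b$ nor $u$. For a fixed $V$ of rank $N$ all drives occur. For $V$ of lower rank our sufficient conditions still apply, but we do not claim the necessary ones.

### 2.2 Resonance

The response of unit $j$ to a force of frequency $\omega$ is

$$
H_j(\omega)=\frac{\tau^2}{e^{\mathrm i\omega}-(2-\tau\varepsilon_j-\tau^2\gamma_j)+(1-\tau\varepsilon_j)e^{-\mathrm i\omega}} .
$$

Let $H=\operatorname{diag}(H_j)$. For a positive diagonal matrix $P$, let $W_P=PWP^{-1}$, and define

$$
\kappa=\inf_P\ \max_\omega\ \|W_PH(\omega)\|. \tag{2}
$$

By the bounded real lemma, a strict upper bound on $\kappa$ is a linear matrix inequality.

To measure heterogeneity, we give all units the same damping $\varepsilon>0$ and restrict the stiffnesses to a *range* $[\gamma_0,\gamma_0+\Delta]$. A force at a resonant frequency then excites an interval of stiffnesses whose length is about $w=\varepsilon\sqrt{\gamma_0}$. We call $w$ the *resonance width*, and assume

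$$
w\le\Delta\le\gamma_0,\qquad \tau^2\gamma_0\le1/8,\qquad n:=\Delta/w. \tag{B}
$$

Setting (B) implies (U). The number $n$ counts the distinguishable resonances in the range.

## 3 STABILITY ANALYSIS

All proofs are in the appendices. We begin with a fixed family of oscillators.

**Theorem 3.1. Sufficient and necessary conditions.** *Assume (U), and let $R=\varepsilon_{\max}/\varepsilon_{\min}$. If $\kappa<1$, then solutions with the same drive converge to each other exponentially, uniformly in the drive, and the ESP holds. If the ESP holds, then $\kappa\le CR$. Hence*

$$
\frac1\kappa\le s^*(W)\le\frac{CR}{\kappa}.
$$

The constant does not depend on $N$, $W$, the stiffnesses, the step or the size of the damping. The difficulty is that a drive can only move the slopes of $\tanh$ within $[0,1]$, so it cannot reverse a stabilising feedback. We switch each unit on in short pulses locked to its own phase. Because the coupling acts through positions, the averaged effect of these pulses is nearly nilpotent, and it accumulates linearly whatever its sign.

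We now optimise the stiffnesses. Let $\|M\|_{\rm col}=\max_j\|Me_j\|$ and

$$
\sigma_n(W)=\inf_P\Big(\|W_P\|_{\rm col}+\frac{\|W_P\|}{\sqrt n}\Big). \tag{3}
$$

**Theorem 3.2. Optimal heterogeneity.** *In setting (B), for every $N$ and every $W$,*

$$
\frac{w}{11\,\sigma_n(W)}\ \le\ \sup_{\gamma\in[\gamma_0,\gamma_0+\Delta]^N}s^*(W)\ \le\ \frac{Cw}{\sigma_n(W)} .
$$

*If the $\gamma_j$ are independent and uniform in the range, then for $0<\delta<1$, with probability at least $1-\delta$,*

$$
s^*(W)\ge\frac{w}{C\,\sigma_n(W)\sqrt{\log(2Nn/\delta)}} .
$$

The column norm in (3) reflects the ability of a time-varying drive to bridge the frequency gap between two units. A constant drive cannot do this, and the column norm then disappears. Let $J_S$ be the Jacobian of (1) when the slopes of $\tanh$ are the entries of a diagonal matrix $0\le S\le I$.

**Theorem 3.3. Constant drives.** *Work in setting (B), with couplings of zero diagonal and any width.*

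*(i) If $\|W\|\le w\sqrt n/(400\log(1+n))$, there are stiffnesses in the range for which every $J_S$ has spectral radius below one. In particular, every equilibrium of every constant drive is locally exponentially stable.*

*(ii) For each integer $k\ge1$ there is $\varepsilon_0=\varepsilon_0(k,\tau,\gamma_0,\Delta)>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $\|W\|\le w\sqrt k/100$, there are stiffnesses in the range, taking at most $k$ values, for which every constant drive has a globally exponentially stable equilibrium.*

*(iii) There is a coupling of norm $4w\sqrt n$ for which every choice of stiffnesses in the range has an unstable equilibrium under some constant drive. The same holds with norm $4w\sqrt k$ if the stiffnesses take at most $k$ values.*

## 4 RELATED WORKS

**Reservoirs and oscillators.** Diagonal scalings give sufficient conditions for the echo state property of first-order networks (Buehner and Young, 2006; Yildiz et al., 2012). Rusch and Mishra (2021) bound states and gradients in networks of identical oscillators. Stölzle and Della Santina (2024) prove input-to-state stability when the forces derive from a potential.

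For the RON, the Jacobian bound in Theorem 3.1 of Ceni et al. (2024) is at least one whenever $\tau\le1$, even for $W=0$. Their Proposition 3.3 states a bound on $\|W\|$ as a necessary condition. It is derived by requiring eigenvalue inclusion discs to lie in the unit disc, which stability does not imply. Indeed, a strictly triangular $W$ of any norm has $\kappa=0$.

**Converse small-gain theorems.** The sufficiency of (2) is classical. Such tests are necessary when the uncertain elements are arbitrary causal operators (Megretski and Treil, 1993; Shamma, 1994). For constant complex gains, the scaled norm can be arbitrarily conservative (Treil). Megretski (1999) raised the question for memoryless time-varying gains, which is the case relevant here. Our passage from a monotone norm to a weighted Euclidean norm uses Grothendieck's inequality in the manner of Krivine's theorem (see Pisier, 2012) and of Johnson and Jones (1978).

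**Stabilisation by heterogeneity.** A spread of frequencies can suppress oscillations under mean-field coupling (Mirollo and Strogatz, 1990). Montanari et al. (2026) study when disorder improves the linear stability of an equilibrium. We know of no earlier result that gives the order of the best improvement for arbitrary couplings, uniformly in the width.

**Kadison–Singer.** We use the theorem of Marcus, Spielman and Srivastava (2015) in its higher-rank form, due to Cohen, Brändén (2018) and Bownik; see Bownik (2024). Lemma C.1 is a weighted version of the multi-paving theorem of Ravichandran and Srivastava (2021). Its proof follows Bownik's treatment of block diagonal matrices.

## 5 CONSEQUENCES

**Which couplings benefit.** Work in setting (B). For identical oscillators, Theorem 3.1 gives a margin of order $w/\inf_P\|W_P\|$. The gain from optimal heterogeneity is therefore of order $\inf_P\|W_P\|/\sigma_n(W)$, which is at most $\sqrt n$.

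The full gain is attained by the mean-field coupling $\mathbf 1\mathbf 1^T/N$ with $N\ge n$. In contrast, inspecting the column with the smallest $P_{jj}$ shows that $\|W_P\|_{\rm col}\ge\min_j\|We_j\|$. So the gain is at most $C\|W\|/\min_j\|We_j\|$. This is bounded for orthogonal matrices. With high probability it is also bounded for the matrices with independent centred uniform entries used in RON. For these, no choice of stiffnesses improves the margin under all drives by more than a constant.

**Eigenvalues do not locate the margin.** Let $W$ be any orthogonal matrix with zero diagonal. With the stiffnesses of Theorem 3.3(i), all Jacobians have their spectra in the open unit disc up to a coupling strength of order $w\sqrt n/\log(1+n)$. The ESP already fails at strength $Cw$.

**Theorem 3.2 contains Kadison–Singer.** Let $W$ be an orthogonal projection with diagonal entries at most $\delta$. The lower bound of Theorem 3.2, combined with Theorem 3.1 and (13) below, partitions the units into $\lceil n\rceil$ sets $I$ with
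$$
\|\Pi_IW\Pi_I\|\le C(\sqrt\delta+n^{-1/2}).
$$
Here we use that the left side is the spectral radius of $W_P\Pi_I$. For small $\delta$ and large $n$, this is Weaver's (2004) form of the Kadison–Singer statement.

**Oscillation is needed.** A one-unit Leaky-ESN is the RON with $\varepsilon=1/\tau$ and $\gamma=1$, which violates (U). With $\tau\le1$ and $W=-\sigma<0$, it has $\kappa=\sigma$, yet it contracts whenever $\sigma<2/\tau^2-1$. So Theorem 3.1 fails without (U).

## 6 CONCLUSION AND FUTURE WORKS

For underdamped RONs with comparable dampings, one frequency-domain quantity determines the margin under all drives, up to a constant. In setting (B), the best that heterogeneity can do is given by (3), and uniform sampling comes close to it.

Our constant in the necessary condition is very large, so that condition gives scaling laws rather than numerical thresholds. We do not know whether the factor $R$ in Theorem 3.1 or the logarithm in Theorem 3.3(i) is needed. It also remains to find the margin for a fixed input matrix of low rank.

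## References

- Berger, M. A. and Wang, Y. (1992). Bounded semigroups of matrices. *Linear Algebra Appl.* 166.
- Bownik, M. (2024). Selector form of Weaver's conjecture and frame sparsification. arXiv:2405.18235.
- Brändén, P. (2018). Hyperbolic polynomials and the Kadison–Singer problem. arXiv:1809.03255.
- Buehner, M. and Young, P. (2006). A tighter bound for the echo state property. *IEEE Trans. Neural Netw.* 17.
- Ceni, A., Cossu, A., Stölzle, M., Liu, J., Della Santina, C., Bacciu, D. and Gallicchio, C. (2024). Random Oscillators Network for time series processing. *AISTATS*.
- Jaeger, H. (2001). The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148.
- Johnson, W. B. and Jones, L. (1978). Every $L_p$ operator is an $L_2$ operator. *Proc. AMS* 72.
- Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families II. *Ann. Math.* 182.
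- Megretski, A. (1999). How conservative is the circle criterion? In *Open Problems in Mathematical Systems and Control Theory*.
- Megretski, A. and Treil, S. (1993). Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* 3.
- Mirollo, R. and Strogatz, S. (1990). Amplitude death in an array of limit-cycle oscillators. *J. Stat. Phys.* 60.
- Montanari, A. N., Zanin, P. and Motter, A. E. (2026). Disorder-promoted stability. arXiv:2609.25226.
- Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. AMS* 49.
- Ravichandran, M. and Srivastava, N. (2021). Asymptotically optimal multi-paving. *IMRN*.
- Rusch, T. K. and Mishra, S. (2021). Coupled oscillatory recurrent neural network (coRNN). *ICLR*.
- Shamma, J. (1994). Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Control* 39.
- Stölzle, M. and Della Santina, C. (2024). Input-to-state stable coupled oscillator networks for closed-form model-based control in latent space. *NeurIPS*.
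- Treil, S. The gap between complex structured singular value $\mu$ and its upper bound is infinite. Preprint.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Weaver, N. (2004). The Kadison–Singer problem in discrepancy theory. *Discrete Math.* 278.
- Yildiz, I., Jaeger, H. and Kiebel, S. (2012). Re-visiting the echo state property. *Neural Netw.* 35.

## A Proof of Theorem 3.1

### A.1 Amplitude coordinates

Put $d=\tau\varepsilon_{\max}\le1/2$. Eliminating $z$ from (1), a unit subject to a force $f_t$ obeys

$$
y_{t+1}=(2-\tau\varepsilon_j-\tau^2\gamma_j)y_t-(1-\tau\varepsilon_j)y_{t-1}+\tau^2f_t .
$$

The characteristic roots are $\lambda_j=r_je^{\mathrm i\theta_j}$ and $\bar\lambda_j$, with $0<\theta_j<\pi$. They satisfy $r_j^2=1-\tau\varepsilon_j$ and $(r_j\sin\theta_j)^2=\tau^2\gamma_j-(\tau\varepsilon_j+\tau^2\gamma_j)^2/4$. By (U),

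$$
\frac d{2R}\le1-r_j\le d,\qquad r_j\sin\theta_j\ge\frac{\tau\sqrt{\gamma_j}}2\ge\frac d2. \tag{4}
$$

Let $\Theta=\operatorname{diag}(\theta_j)$, $U=e^{\mathrm i\Theta}$, $\mathsf r=\operatorname{diag}(r_j)$ and $\Lambda=\mathsf rU$. Let $\alpha=\operatorname{diag}(\tau^2/(r_j\sin\theta_j))$ and $A=W\alpha$. Define $x_t\in\mathbb C^N$ by $y_t=\alpha\operatorname{Re}x_t$ and $y_t-\tau z_t=\alpha\operatorname{Re}(\Lambda^{-1}x_t)$. This change of variables is invertible. In the new coordinates,

$$
x_{t+1}=\Lambda\big(x_t-\mathrm i\tanh(A\operatorname{Re}x_t+v_t)\big),\qquad J_Sx=\Lambda(x-\mathrm iSA\operatorname{Re}x). \tag{5}
$$

### A.2 Sufficiency

Let $\kappa<1$, and view $H$ as a rational function of $e^{\mathrm i\omega}$. By continuity there are $P$, $q<1$ and $\rho\in(\max_jr_j,1)$ such that $\|W_PH\|\le q$ on the circle of radius $\rho$.

For two solutions with the same drive, the difference of the forces satisfies $|\delta f_t|\le|W\delta y_t|$. Use the norm $(\sum_{t=0}^{T}\rho^{-2t}\|Pf_t\|^2)^{1/2}$ on sequences. Causality and Parseval's identity give $\|\delta f\|\le K\|\delta x_0\|+q\|\delta f\|$, with $K$ independent of $T$ and of the drive. So $\delta f_t$, and then $\delta x_t$, are $O(\rho^t\|\delta x_0\|)$. Moving the initial time to $-\infty$ gives the ESP.

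### A.3 Two norms

For the rest of Appendix A, assume the ESP.

**Lemma A.1.** *There is a norm $\mathcal V$ on the real vector space $\mathbb C^N$ such that $\mathcal V(J_Sx)\le e^d\mathcal V(x)$ for all diagonal $0\le S\le I$.*

*Proof.* It suffices to show that the joint spectral radius of the $J_S$ is at most one. We can then take $\mathcal V(x)=\sup e^{-dt}\|J_{S_t}\cdots J_{S_1}x\|$, over all $t\ge0$ and all products.

Suppose it exceeds one. By the theorem of Berger and Wang (1992), some finite product has spectral radius above one. By continuity, its slopes may be taken in $(0,1)$. Extending them periodically gives a nonzero bounded solution of $\delta x_{t+1}=J_{S_t}\delta x_t$ on $t\le0$.

Put $h_t=A\operatorname{Re}\delta x_t$. The secant slope $\int_0^1\operatorname{sech}^2(\xi+sh)\,ds$ is close to one for $\xi=0$ and small $h$. It tends to zero as $\xi\to\infty$, uniformly for bounded $h$. After scaling $\delta x$ down, the intermediate value theorem gives a bounded sequence $\xi_t$ with $\tanh(\xi_t+h_t)-\tanh\xi_t=S_th_t$.

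Let $x$ be the bounded solution of $x_{t+1}=\Lambda(x_t-\mathrm i\tanh\xi_t)$, and put $v_t=\xi_t-A\operatorname{Re}x_t$. Both $x$ and $x+\delta x$ solve (5), contradicting the ESP. ∎

Define $\|x\|_*=\max\{\mathcal V(x'):|x'|\le|x|\}$. This is a norm that dominates $\mathcal V$, depends only on $|x|$, and is monotone in $|x|$. We use the same symbol for induced operator norms.

**Lemma A.2.** *Let $C_0=4e^{15}$. For every diagonal unitary $D$ and every vector $m\ge0$,*
$$
\|m\|_*\le C_0\max\{\mathcal V(Db):b\in\mathbb R^N,\ |b|\le m\}.
$$

*Proof.* Let $q=\lceil4/d\rceil$, so that $qd\le5$. Consider the vectors $q^{-1}\sum_{t=0}^{q-1}\Lambda^tDb_t$ with real $|b_t|\le m$. Since $\Lambda=J_0$, their $\mathcal V$-norm is at most $e^5$ times the maximum above.

These vectors form a product of planar convex sets. In each direction, the support function of the $j$th set has the form

$$
\frac{m_j}q\sum_{t<q}r_j^t|\cos(\theta_jt+\varphi)|\ \ge\ m_je^{-10}\Big(\frac12-\frac1{2q\sin\theta_j}\Big)\ \ge\ \frac{m_j}{4e^{10}} .
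$$

We used $|\cos|\ge\cos^2$ and (4). So the product contains every $x$ with $|x|\le m/(4e^{10})$. ∎

### A.4 Phase-locked pulses

Fix an integer $T\ge0$, and let $L=2T+1$. For a sequence $(h_t)$ of $N$-tuples of numbers or of Hilbert space vectors, define the vector $\langle h\rangle$ by $\langle h\rangle_j^2=L^{-1}\sum_{|t|\le T}|h_{t,j}|^2$. For a set $I$ of units, let $A_I=\Pi_IA\Pi_I$ and

$$
F_I=\sup\big\{\|\langle A_IU^t\phi\rangle\|_*:\ \||\phi|\|_*\le1\big\}.
$$

Here $\phi$ ranges over $N$-tuples of vectors in complex Hilbert spaces, and $|\phi|$ is the vector of their lengths. We write $F$ when $I$ contains all units. Our aim is to prove $F\le Cd$.

Fix an integer $M\ge13$, and let $k=\lceil(\lfloor T/2\rfloor+1)/M\rceil\ge L/(4M)$. Divide $\mathbb R/\pi\mathbb Z$ into $M$ equal arcs. One arc contains $\theta_jt$ for at least $k$ integers $t\in[0,T/2]$. Subtracting the smallest of them gives a set $B_j^0\subset[0,T/2]$ of $k$ integers on which $|\sin\theta_jt|\le\pi/M$.

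Put $B_j=\pm B_j^0\cup\pm2B_j^0$. This set has at most $4k$ elements. On it, $|\sin\theta_jt|\le2\pi/M$ and $|\cos\theta_jt|\ge1/2$.

A *pattern* on $I$ is a sequence of diagonal matrices $0\le S_t\le I$, $|t|\le T$, such that $S_{-t}=S_t$, and $(S_t)_{jj}=0$ unless $j\in I$ and $t\in B_j$. Define operators on $\mathbb R^N$ by

$$
G_S=\sum_{|t|\le T}\cos(t\Theta)S_tA_I\cos(t\Theta),\qquad 
D_S=\sum_{|t|\le T}\sin(t\Theta)S_tA_I\sin(t\Theta).
$$

Let $g$ be the maximum of $\|G_S\|_*$ over all patterns on $I$.

**Lemma A.3.** *We have $kF_I\le34g$, and hence $LF_I\le136Mg$. Every pattern satisfies $\|D_S\|_*\le900g/\sqrt M$.*

*Proof.* Let $\||\phi|\|_*\le1$. Put $h(s)=A_IU^s\phi$ and $h^t(s)=(h(s+t)+h(s-t))/2$. The vectors $\psi_j=(4T+1)^{-1/2}(e^{\mathrm i\theta_js}\phi_j)_{|s|\le2T}$ satisfy $|\psi|=|\phi|$ and

$$
A_I\cos(t\Theta)\psi=(4T+1)^{-1/2}\,(h^t(s))_{|s|\le2T}.
$$

We have the identity $h(s)=h^t(s+t)+h^t(s-t)-h^{2t}(s)$. Take its $\ell^2$ norm over $|s|\le T$ in coordinate $j$, and sum over $t\in B_j^0$. This gives

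$$
k\langle h\rangle_j\le3\sqrt2\sum_{t\in B_j}|(A_I\cos(t\Theta)\psi)_j|. \tag{6}
$$

By duality and monotonicity, there is $p\ge0$ with $\sum_jp_j|x_j|\le\|x\|_*$ for all $x$, and with equality at $x=\langle h\rangle$.

Grothendieck's inequality states that, for a real matrix $Q$ and Hilbert space vectors $\psi_l$, there are real numbers $a_l=\pm|\psi_l|$ with
$$
\sum_\nu\Big|\sum_lQ_{\nu l}\psi_l\Big|\le2\sum_\nu\Big|\sum_lQ_{\nu l}a_l\Big|.
$$
Apply it to (6), with rows $\nu=(j,t)$ weighted by $p_j$. We obtain a real vector $a$ with $\|a\|_*\le1$ and

$$
k\|\langle h\rangle\|_*\le6\sqrt2\sum_jp_j\sum_{t\in B_j}|(A_I\cos(t\Theta)a)_j|.
$$

The numbers $\cos(\theta_jt)(A_I\cos(t\Theta)a)_j$ are even in $t$. For each $j$, set $(S_t)_{jj}=1$ at the times in $B_j$ where they are positive, or at those where they are negative, whichever gives the larger total modulus. This is a pattern, and

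$$
k\|\langle h\rangle\|_*\le24\sqrt2\sum_jp_j|(G_Sa)_j|\le34g.
$$

This proves the first claim. For real $b$ we have $A_I\sin(t\Theta)b=\operatorname{Im}(A_IU^tb)$. By Cauchy–Schwarz, $|D_Sb|\le(2\pi/M)\sqrt{4kL}\,\langle A_IU^tb\rangle$. Since $L\le4Mk$, we get $\|D_S\|_*\le8\pi kF_I/\sqrt M\le900g/\sqrt M$. ∎

Now apply the slopes $sS_t$, with $0<s\le1$, at the times $|t|\le T$. The subspace $\mathbb C^I$ is invariant. On it, write $x_t=U^tc_t$, and let $\Psi$ be the real-linear map $c_{-T}\mapsto c_{T+1}$.

**Lemma A.4.** *If $\mu=sLF_I$ and $\nu=dL$ are at most $1/10$, then*
$$
\|\Psi c-c+\mathrm isG_S\operatorname{Re}c-sD_S\operatorname{Im}c\|_*\le(2\mu^2+2\nu)\|c\|_* .
$$

*Proof.* Let $c=c_{-T}$ have $\|c\|_*=1$. Put $h_t=A_IU^tc_t$, $h_t^0=A_IU^tc$, $\chi=sL\langle h\rangle$ and $X=\|\chi\|_*$. By (5),
$$
c_{t+1}=\mathsf r\,(c_t-\mathrm isU^{-t}S_t\operatorname{Re}h_t).
$$
Hence $|c_t|+s|h_t|\le|c|+\chi$ throughout the window. The increments $e_t=c_{t+1}-c_t$ therefore satisfy

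$$
|e_t+\mathrm isU^{-t}S_t\operatorname{Re}h_t|\le d(|c|+\chi),\qquad L\|\langle e\rangle\|_*\le X+\nu(1+X). \tag{7}
$$

Take $\phi_j=(e_{u,j})_{|u|\le T}$, so that $|\phi|=\sqrt L\langle e\rangle$. Since $h_t-h_t^0=\sum_{u<t}A_IU^te_u$, Cauchy–Schwarz gives $|h_t-h_t^0|\le\sqrt L\,|A_IU^t\phi|$. Thus

$$
sL\|\langle h-h^0\rangle\|_*\le\mu\big(X+\nu(1+X)\big). \tag{8}
$$

Also $sL\|\langle h^0\rangle\|_*\le\mu$. Adding the two bounds and solving for $X$ gives $X\le1.25\mu$.

By (7) and (8), the vector $\Psi c-c=\sum_te_t$ is within $2\mu^2+2\nu$ of $-\mathrm is\sum_tU^{-t}S_t\operatorname{Re}h_t^0$. For $c=a+\mathrm ib$, the latter equals

$$
-s\sum_t\big(\sin(t\Theta)+\mathrm i\cos(t\Theta)\big)S_tA_I\big(\cos(t\Theta)a-\sin(t\Theta)b\big).
$$

The terms odd in $t$ cancel, leaving $sD_Sb-\mathrm isG_Sa$. ∎

### A.5 Accumulating the pulses

**Lemma A.5.** *There is a window with $dL\le1$ for which $F\le Cd$.*

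*Proof.* Put $\beta=20C_0$. Choose large integers $M$, $\ell$ and $K$, in this order, and then a small $\eta\le1/10$, so that $136M\beta/\ell\le1/10$ and

$$
\frac{900\beta}{\sqrt M}+\frac{2(136M\beta)^2}{\ell}+\frac{20\ell}K+4\ell K^2\eta\ \le\ \frac1{2(1+\beta)^2}. \tag{9}
$$

All of these are absolute constants.

*Case 1: $d>\eta$.* Take $T=0$, and let $I$ contain all units. Then $k=1$ and $G_S=S_0A$. For real $a$ with $\|a\|_*\le1$, Lemma A.1 gives
$$
\mathcal V(\mathrm i\Lambda S_0Aa)=\mathcal V(J_0a-J_{S_0}a)\le4.
$$
Taking differences, $\mathcal V(\mathrm iUb)\le8$ for all real $|b|\le|Aa|/2$. Lemma A.2 gives $g\le16C_0$. By Lemma A.3, $F\le544C_0\le544C_0d/\eta$.

*Case 2: $d\le\eta$.* Let $L$ be the largest odd integer not exceeding $\eta/d$. Then $\eta/3\le dL\le\eta$.

We first select a subnetwork whose free motion is almost periodic. Divide the circle into $K^3$ equal arcs, and classify the units by the arc containing $\theta_jL$ modulo $2\pi$. Splitting $A$ into the corresponding blocks shows that some union $I$ of at most two classes has $F_I\ge F/K^6$.

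Dirichlet's simultaneous approximation theorem gives $1\le q\le K^2$ such that $q$ times the midpoint of each of these arcs is within $2\pi/K$ of $2\pi\mathbb Z$. Hence $|e^{\mathrm iq\theta_jL}-1|\le10/K$ for all $j\in I$.

We claim that $g<\beta/\ell$ for this $I$. Suppose not, and set $s=\beta/(\ell g)\le1$. By Lemma A.3, $\mu\le136M\beta/\ell\le1/10$.

Take any pattern, apply it with strength $s$, and follow it by $(q-1)L$ steps with zero slopes. On $\mathbb C^I$, the resulting product of $qL$ Jacobians is $U^{-T}\mathcal PU^T$, where
$$
\mathcal P=U^{qL}\mathsf r^{(q-1)L}\Psi .
$$
The diagonal factor in front of $\Psi$ is a contraction, and it is within $10/K+K^2\eta$ of the identity.

Let $Zc=-\mathrm isG_S\operatorname{Re}c$. Then $Z^2=0$ and $\|Z\|_*\le\beta/\ell\le1$. Write $\mathcal P=\mathrm{Id}+Z+E$. By Lemmas A.3 and A.4, $\ell\|E\|_*$ is at most the left side of (9).

For $j\le\ell$, the power $(\mathrm{Id}+Z)^j=\mathrm{Id}+jZ$ has norm at most $1+\beta$. Expanding in $E$ therefore gives

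$$
\|\mathcal P^\ell-\mathrm{Id}-\ell Z\|_*\le(1+\beta)\big(e^{(1+\beta)\ell\|E\|_*}-1\big)\le1. \tag{10}
$$

Let $a\in\mathbb R^I$ have $\|a\|_*\le1$. Lemma A.1 gives $\mathcal V(U^{-T}\mathcal P^\ell a)\le e^{d\ell qL}\le e$. Together with (10), this yields
$$
\ell s\,\mathcal V(\mathrm iU^{-T}G_Sa)\le e+2<5\qquad\text{for every pattern } S.
$$

Multiplying the pulses of each unit by its own factor in $[0,1]$ gives another pattern. So every real $b$ with $|b|\le|G_Sa|$ is a difference $G_{S'}a-G_{S''}a$. Lemma A.2 now gives $\ell s\|G_Sa\|_*\le10C_0$. Maximising over $S$ and $a$ yields $\beta=\ell sg\le10C_0$, a contradiction.

Thus $g<\beta/\ell\le1$, and $F\le136MK^6/L\le408MK^6d/\eta$. ∎

### A.6 The diagonal scaling

Let $F'>F$. Consider the vectors $\langle AU^t\phi\rangle^2-F'^2|\phi|^2$ with $\sum_j|\phi_j|^2=1$. They depend linearly on the Gram matrix of $\phi$, so they form a compact convex set. This set misses the nonnegative orthant, because $\langle AU^t\phi\rangle\ge F'|\phi|$ would contradict the definition of $F$.

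Strict separation gives a nonnegative functional that is negative on the set. By compactness, we may perturb it to have positive entries $P_{jj}^2$. Taking scalar $\phi$ gives

$$
\frac1L\sum_{|t|\le T}\|PAU^tx\|^2\le F'^2\|Px\|^2\qquad(x\in\mathbb C^N).
$$

Since $U$ is unitary and commutes with $P$, the sum of $\|PAU^tx\|$ over any $L$ consecutive times is at most $LF'\|Px\|$. Let $\rho=1-d/(2R)$. Summing the Neumann series in blocks of length $L$, and using $dL\le1$, we get

$$
\|PA(e^{\mathrm i\omega}-\rho U)^{-1}P^{-1}\|\le\frac{LF'}{1-\rho^L}\le\frac{4RF'}d .
$$

For $\omega\in[0,\pi]$ we have $|e^{\mathrm i\omega}-\bar\lambda_j|\ge r_j\sin\theta_j$. Also $0\le\rho-r_j\le|e^{\mathrm i\omega}-\lambda_j|$ by (4). Hence

$$
|H_j(\omega)|\le\frac{\alpha_{jj}}{|e^{\mathrm i\omega}-\lambda_j|}\le\frac{2\alpha_{jj}}{|e^{\mathrm i\omega}-\rho e^{\mathrm i\theta_j}|}.
$$

Negative frequencies follow by conjugation. Letting $F'\downarrow F$ and using Lemma A.5 gives $\kappa\le8RF/d\le CR$. The bounds on $s^*$ follow because $\kappa$ is homogeneous in $W$. ∎

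## B Proof of Theorem 3.2

With a common damping, $H_j(\omega)=1/(\gamma_j-\zeta(e^{\mathrm i\omega}))$, where
$$
\zeta(z)=\tau^{-2}\big(2-\tau\varepsilon-z-(1-\tau\varepsilon)/z\big).
$$
The image of the unit circle under $\zeta$ is the ellipse

$$
(\operatorname{Im}\zeta)^2=\frac{2\varepsilon^2}{2-\tau\varepsilon}\,x\Big(1-\frac xX\Big),\qquad x=\operatorname{Re}\zeta\in[0,X],\qquad X=\frac{2(2-\tau\varepsilon)}{\tau^2}\ge24\gamma_0. \tag{11}
$$

For $x\in[\gamma_0/2,3\gamma_0]$, this gives $w/2\le|\operatorname{Im}\zeta|\le2w$. For other $x$ we have $|\gamma_j-x|\ge\gamma_0/2$. In all cases, $|\gamma_j-\zeta|\ge w/2$.

Divide the range into $m=\lceil n\rceil$ equal cells, whose length lies between $w/2$ and $w$. Let $a_j$ be the index of the cell of $\gamma_j$, and let $\Pi_a$ project on the units in cell $a$.

Given $\omega$, let $a$ be a cell nearest to $x$. Then $|\gamma_j-\zeta|\ge\frac w2\max(1,|a_j-a|-1)$, so

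$$
|H_j(\omega)|\le\frac6{w(1+|a_j-a|)}\qquad\text{for all }j. \tag{12}
$$

**Upper bound on the margin.** Fix $\gamma$ and $P$, and let $\kappa_P=\max_\omega\|W_PH(\omega)\|$. Choose $\omega$ first so that $x=\gamma_j$, and then so that $x$ is the midpoint of cell $a$. This gives

$$
\|W_Pe_j\|\le2w\kappa_P,\qquad\|W_P\Pi_a\|\le3w\kappa_P. \tag{13}
$$

Since $\|W_P\|^2\le\sum_a\|W_P\Pi_a\|^2$ and $m\le2n$, we obtain $\sigma_n(W)\le7w\kappa$. Theorem 3.1 gives $s^*(W)\le Cw/\sigma_n(W)$.

**Lower bound on the margin.** We use the following form of the Marcus–Spielman–Srivastava theorem (Bownik, 2024, Theorem 1.1). Let $X_j$ be independent, finitely valued, positive semidefinite random matrices with $\|\sum_j\mathbb EX_j\|\le\mu$ and $\mathbb E\operatorname{tr}X_j\le\nu$. Then some outcome has $\|\sum_jX_j\|\le(\sqrt\mu+\sqrt\nu)^2$.

Fix $P$. Choose the $a_j$ independently and uniformly, and put

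$$
X_j=\bigoplus_{a=1}^m\frac{(W_Pe_j)(W_Pe_j)^T}{(1+|a_j-a|)^2}.
$$

Since $\sum_{l\in\mathbb Z}(1+|l|)^{-2}<3$, we may take $\mu=3\|W_P\|^2/m$ and $\nu=3\|W_P\|_{\rm col}^2$. By (12), any stiffnesses in the chosen cells satisfy

$$
\|W_PH(\omega)\|^2=\Big\|\sum_j|H_j(\omega)|^2(W_Pe_j)(W_Pe_j)^T\Big\|\le\frac{36}{w^2}\Big\|\sum_jX_j\Big\|. \tag{14}
$$

Some outcome therefore has $\kappa\le6\sqrt3\,(\|W_P\|_{\rm col}+\|W_P\|/\sqrt n)/w$. If $\sigma_n(W)>0$, a nearly optimal $P$ gives $\kappa\le11\sigma_n(W)/w$. If $\sigma_n(W)=0$, then $\kappa=0$ for all stiffnesses. Theorem 3.1 gives the lower bound.

**Random stiffnesses.** Uniform stiffnesses give uniform cells, and $\|X_j\|\le\nu$ in every outcome. The matrix Chernoff inequality (Tropp, 2012) gives
$$
\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge u\Big)\le Nm\,(e\mu/u)^{u/\nu}\qquad(u\ge e\mu).
$$
Take $u=\max\{e^2\mu,\ \nu\log(2Nn/\delta)\}$, and apply (14) with a nearly optimal $P$. ∎

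## C Proof of Theorem 3.3

For positive semidefinite matrices $X_1,\dots,X_N$, the mixed characteristic polynomial is
$$
\prod_j(1-\partial_{z_j})\det\Big(zI+\sum_jz_jX_j\Big)\Big|_{z_1=\dots=z_N=0}.
$$
It is real-rooted and affine in each $X_j$. If all ranks are at most one, it is the characteristic polynomial of $\sum_jX_j$. We use two further facts, stated in Bownik (2024).

- **(M1)** (Lemma 2.5 and Theorem 2.8.) For random matrices as in Appendix B, some outcome has largest root at most $(\sqrt\mu+\sqrt\nu)^2$.
- **(M2)** (Lemma 2.13.) Write $X_1=Y+Z$ with $Y,Z\succeq0$. Let $Z_0\succeq0$ have the same trace as $Z$, and range orthogonal to the ranges of $Y,X_2,\dots,X_N$. Replacing $Z$ by $Z_0$ does not increase the largest root.

**Lemma C.1.** *Let $W$ be real with zero diagonal. Let $p_1,\dots,p_N$ be independent, finitely valued random probability vectors in $\mathbb R^m$, with $\mathbb Ep_{ja}=1/m$. Put $D_a=\operatorname{diag}(p_{1a},\dots,p_{Na})$. Then some outcome satisfies*
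$$
\|D_a^{1/2}WD_a^{1/2}\|\le16\|W\|/\sqrt m\qquad\text{for all }a.
$$

*Proof.* Normalise $\|W\|=1$. Let $B_1,\dots,B_4$ be the Hermitian matrices $\pm(W+W^T)/2$ and $\pm(W-W^T)/(2\mathrm i)$. Each $I+B_b$ is the Gram matrix of unit vectors $v_{1b},\dots,v_{Nb}$. Put

$$
X_j=\Big(\bigoplus_{a,b}\tfrac14p_{ja}\,v_{jb}v_{jb}^*\Big)\oplus0_N.
$$

Then $\operatorname{tr}X_j=1$ and $\|\sum_j\mathbb EX_j\|\le1/(2m)$. By (M1), some outcome has largest root at most $1+2/\sqrt m$.

Fix this outcome and a block $(a,b)$. Let $f_1,\dots,f_N$ be an orthonormal basis of the last summand. Applying (M2) once for each $j$, we may replace $X_j$ by
$$
\tfrac14p_{ja}\,v_{jb}v_{jb}^*+(1-\tfrac14p_{ja})f_jf_j^*
$$
without increasing the largest root.

Let $Q$ be a random set containing each $j$ independently with probability $p_{ja}/4$. The vectors $v_{jb}$ for $j\in Q$ and $f_j$ for $j\notin Q$ have Gram matrix $I+\Pi_QB_b\Pi_Q$. By affinity and the rank-one case, the new polynomial is a power of $z$ times

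$$
\mathbb E\det\big((z-1)I-\Pi_QB_b\Pi_Q\big)=\det\big((z-1)I-\tfrac14D_a^{1/2}B_bD_a^{1/2}\big).
$$

The equality follows by expanding in principal minors. Hence $\lambda_{\max}(D_a^{1/2}B_bD_a^{1/2})\le8/\sqrt m$ for all $a$ and $b$, which proves the lemma. ∎

### C.1 Proof of (i)

Use the cells of Appendix B. Let $|\cdot|_m$ be the cyclic distance modulo $m$, and let
$$
\ell=\sum_{a=1}^m(1+|a|_m)^{-1}\le4\log(1+n).
$$
Choose the $a_j$ independently and uniformly, and apply Lemma C.1 with $p_{ja}=1/(\ell(1+|a_j-a|_m))$. Place $\gamma_j$ in cell $a_j$ for the resulting outcome.

By (12), for each $\omega$ there is $a$ with $|H(\omega)|\le6\ell D_a/w$. Therefore

$$
\big\||H|^{1/2}W|H|^{1/2}\big\|\le\frac{96\,\ell\,\|W\|}{w\sqrt n}<1 .
$$

The matrix $HSW$ is similar to a diagonal contraction times $|H|^{1/2}W|H|^{1/2}$. So $I-H(\omega)SW$ is invertible for all $\omega$ and $S$. Equivalently, no $J_S$ has an eigenvalue on the unit circle. Since $J_0$ has spectral radius below one, continuity in $S$ proves (i). ∎

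### C.2 Proof of (ii)

Choose angles $\vartheta_1,\dots,\vartheta_k\in(0,\pi)$ that, together with $2\pi$, are linearly independent over $\mathbb Q$. Choose them so that the numbers $2(1-\cos\vartheta_a)/\tau^2$ lie in the interior of the range.

Put $d=\tau\varepsilon$ and $r=\sqrt{1-d}$. For small $\varepsilon$, the stiffness $(1+r^2-2r\cos\vartheta_a)/\tau^2$ lies in the range, and its characteristic root is $re^{\mathrm i\vartheta_a}$.

Apply Lemma C.1 with each $p_j$ a uniformly random basis vector of $\mathbb R^k$. This gives a partition with $\|\Pi_aW\Pi_a\|\le16\|W\|/\sqrt k$. Give class $a$ the $a$th stiffness. By (4), $\|\alpha\|\le2\tau/\sqrt{\gamma_0}$, so

$$
\|A\|\le0.02\,d\sqrt k,\qquad\|\Pi_aA\Pi_a\|\le0.32\,d. \tag{15}
$$

Every constant drive has an equilibrium, by Brouwer's theorem. The deviation from it satisfies
$$
x_{t+1}=rU\big(x_t-\mathrm i\varphi(\operatorname{Re}Ax_t)\big),
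$$
where $\varphi$ acts componentwise by 1-Lipschitz functions vanishing at zero.

For any such scalar function $\varphi$, any $a$ and any $h\in\mathbb C^k$, consider the function on the $k$-torus
$$
f(\beta)=e^{-\mathrm i\beta_a}\varphi\Big(\operatorname{Re}\sum_bh_be^{\mathrm i\beta_b}\Big).
$$
Deleting the term $b=a$ changes $f$ by at most $|h_a|$ and leaves a function of mean zero. So the mean of $f$ has modulus at most $|h_a|$.

The functions $f/\|h\|$ form a bounded equicontinuous family. By Weyl's equidistribution theorem and the Arzelà–Ascoli theorem, there is $L$, depending only on the angles, such that all of them satisfy

$$
\Big|\frac1L\sum_{t=0}^{L-1}f(t\vartheta)\Big|\le|h_a|+\frac{\|h\|}{\sqrt k}. \tag{16}
$$

Below, implicit constants depend only on $k$ and $L$. By (15), $\|x_t-U^tx_0\|=O(d)\|x_0\|$ for $t\le L$. Hence

$$
U^{-L}x_L=r^Lx_0-\mathrm i\sum_{t<L}U^{-t}\varphi(\operatorname{Re}AU^tx_0)+O(d^2)\|x_0\|.
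$$

Apply (16) to each unit $j$, with $a$ its class and $h_b=(A\Pi_bx_0)_j$. Summed over the units, $|h_a|^2$ gives $\sum_a\|\Pi_aA\Pi_ax_0\|^2$. Likewise, $\|h\|^2$ gives $\sum_b\|A\Pi_bx_0\|^2\le\|A\|^2\|x_0\|^2$. By (15), the sum over $t$ has norm at most $0.34\,Ld\|x_0\|$.

Since $r^L=1-Ld/2+O(d^2)$, we obtain
$$
\|x_L\|\le\big(1-0.16\,Ld+O(d^2)\big)\|x_0\|.
$$
For small $\varepsilon$ this factor is below one, uniformly in $N$, $W$, the drive and $x_0$. Iterating proves (ii). ∎

### C.3 Proof of (iii)

Let $n'$ denote $n$ or $k$, as appropriate. Take $N\ge4n'$ such that $N-1$ is a prime congruent to $3$ modulo $4$. Paley's construction gives a skew-symmetric matrix $B$ with off-diagonal entries $\pm1$ and $BB^T=(N-1)I$. Put
$$
W=4w\sqrt{n'/(N-1)}\,B.
$$

For any permitted stiffnesses, there is a set $Q$ of at least $N/(2n')\ge2$ units whose stiffnesses are within $w/2$ of a point $x$ of the range. Let $Y$ be the principal submatrix of $\operatorname{diag}(\gamma)-W$ on $Q$. Then

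$$
\frac{\operatorname{tr}(Y-xI)^2}{|Q|}\le\frac{w^2}4-16w^2n'\,\frac{|Q|-1}{N-1}\le-\frac{15}4w^2 .
$$

So some eigenvalue $\mu$ of $Y$ satisfies $(\operatorname{Im}\mu)^2\ge(\operatorname{Re}\mu-x)^2+\frac{15}4w^2$. On the other hand, every point $\mu'$ on or inside the ellipse (11) satisfies

$$
(\operatorname{Im}\mu')^2\le\tfrac43\varepsilon^2\big(2\gamma_0+|\operatorname{Re}\mu'-x|\big)\le(\operatorname{Re}\mu'-x)^2+\tfrac{28}9w^2,
$$

where we used $\varepsilon^4\le w^2$. Thus $\mu$ lies outside the ellipse.

The Joukowski map $\zeta$ sends $\{|z|>1\}$ onto the exterior of the ellipse, so $\mu=\zeta(z)$ for some $|z|>1$. By block triangularity, $\mu$ is an eigenvalue of $\operatorname{diag}(\gamma)-\Pi_QW$. Hence $z$ is an eigenvalue of $J_{\Pi_Q}$.

By continuity, $J_S$ is also unstable for some $S$ with entries in $(0,1]$. Choose $\xi$ with $\operatorname{sech}^2\xi_j=S_{jj}$, and put $y_j=\tanh(\xi_j)/\gamma_j$. Under the constant drive $v=\xi-Wy$, the state $(y,0)$ is an equilibrium with Jacobian $J_S$, so it is unstable. ∎
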